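\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Rl}{R_{\mathrm{lin}}}
\newcommand{\Ro}{R_{\mathrm{opt}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Linear Baselines Are Near-Optimal Exactly on Signal Classes of Type 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal linear maps are natural baselines for scientific machine learning, and trained networks sometimes fail to beat them. We determine the symmetric convex signal classes on which nonlinear methods have little to gain. The best linear map is within a dimension-free factor of the minimax risk, for every linear forward operator, Gaussian noise and quadratic loss, if and only if the class has bounded type 2 constant. On such classes a linear map of rank $32(r+1)$ also matches, up to a constant, every encoder-decoder with a continuous encoder and latent dimension $r$ that must handle clean as well as noisy data. For noiseless measurements and general losses, the question becomes the converse of Maurey's 1974 extension theorem. We prove this converse: a real Banach space has the Maurey extension property if and only if it has type 2. Finally, we show that the characterization fails if one admits only noiseless problems with quadratic loss.
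\end{abstract}

\section{Introduction}
When a trained network performs no better than a linear map, there are two possible explanations. Training may have failed, or there may have been little to gain. An experiment alone cannot separate them.

DeLise, Loh, Patel, Teague, Arnold and Chung \cite{source} derive optimal rank-constrained linear maps for forward modeling, inverse recovery, denoising and autoencoding. In their experiments on financial data and the shallow water equations, these maps outperform trained nonlinear networks. They propose extending the analysis to nonlinear encoder-decoders and to weighted losses. The underlying question is how far the linear baseline can be from the best nonlinear method.

We study this question when prior knowledge confines the signal to a symmetric convex set $K$, such as a smoothness ball, and performance is measured under the least favorable prior on $K$. Whether the baseline is reliable for all measurement processes turns out to depend on one geometric quantity, the type 2 constant $T(K)$.

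\paragraph{Contributions.}
\begin{itemize}
\item The largest ratio $\rho(K)$ of linear to nonlinear risk, over all Gaussian linear inverse problems with quadratic loss, is bounded exactly when $T(K)$ is bounded (Theorem~\ref{th:inverse}). The new direction is the necessity of type 2.
\item On classes of type 2, the baseline remains near-optimal under a bottleneck constraint (Theorem~\ref{th:rank}). In particular, nonlinear autoencoders cannot improve the polynomial rate of the Kolmogorov widths.
\item The Maurey extension property characterizes type 2 (Theorem~\ref{th:maurey}). This is the noiseless form of our question. To our knowledge it has been open since \cite{maurey}; see \cite{cn}.
\item Extendability of Hilbert-valued operators alone does not imply type 2 (Theorem~\ref{th:example}). Thus there are classes on which nonlinear decoders have an unbounded advantage in squared error, but only when the data are noisy.
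\end{itemize}

Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:methods} defines the risks and collects the tools. Section~\ref{sec:theory} states and proves the results, and Section~\ref{sec:discussion} discusses their limits.

\section{Background}\label{sec:background}
Exact linearity of a Bayes estimator is a restrictive property \cite{akyol}, but near-optimality in the minimax sense is common. Pinsker \cite{pinsker} proved it for ellipsoids in the Gaussian sequence model. Donoho, Liu and MacGibbon \cite{dlm} proved it for orthosymmetric, quadratically convex sets. Both results concern a signal class, noise and loss that share a coordinate system. Juditsky and Nemirovski \cite{jn1,jn2} allow arbitrary operators and obtain logarithmic factors for ellitopes and spectratopes. Type 2 also appears as a sufficient condition for efficient near-optimal estimation in \cite{neykov}. We know of no earlier necessary and sufficient condition for general symmetric convex bodies.

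Without noise, linear recovery is an extension problem. Maurey \cite{maurey} proved that if $\cX$ has type 2, then every bounded operator from a subspace of $\cX$ into a space of cotype 2 extends to $\cX$. This conclusion is called the \emph{Maurey extension property}. By work of Milman and Pisier \cite{mp}, it implies weak type 2, which is strictly weaker than type 2. Casazza and Nielsen \cite{cn} proved the full converse for spaces with the Gaussian average property, and hence for Banach lattices and spaces with the Gordon--Lewis property. We remove all structural assumptions.

Worst-case approximation with a continuous encoder is measured by the manifold widths of DeVore, Howard and Micchelli \cite{dhm}. Lower bounds come from the Borsuk--Ulam theorem, and Siegel \cite{siegel} obtained sharp ones for Sobolev and Besov balls by embedding spheres nonlinearly. For type 2 classes, Gordon, K\"onig and Sch\"utt \cite{gks} compared linear widths with Gelfand and entropy numbers. Our bottleneck theorem constructs a suitable sphere in every type 2 body.

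\section{Methods}\label{sec:methods}
All spaces are real. We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The symbols $g,g',h,h',\gamma$ denote independent standard Gaussian vectors or variables.

\subsection{Encoder-Decoder Architectures}
Let $K\subset\R^n$ be an origin-symmetric convex body with norm $\|\cdot\|_K$. We observe
\[
Y=Fx+\cE,\qquad x\in K,\quad \cE\sim N(0,\Gamma),
\]
and estimate $Bx$, where $F$ and $B$ are arbitrary matrices. Inverse recovery is the case $B=I$, and other choices of $B$ give weighted losses. Forward modeling of $B$ is the case $F=I$, $\Gamma=0$. Define
\[
\Rl=\inf_A\sup_{x\in K}\E|AY-Bx|^2,\qquad
\Ro=\inf_\varphi\sup_{x\in K}\E|\varphi(Y)-Bx|^2,
\]
where $A$ is a matrix and $\varphi$ is measurable. By symmetry of $K$, a bias vector does not lower $\Rl$. Let $\rho(K)$ be the least constant such that $\Rl\le\rho(K)\Ro$ for all $F$, $B$ and positive definite $\Gamma$.

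For a bottleneck dimension $r$, let $\Rl(r)$ be the first infimum restricted to $\operatorname{rank}A\le r$, and let
\[
\Ro(r)=\inf_{\mathsf e,\mathsf d}\ \sup_{x\in K,\ 0\le t\le1}\E|\mathsf d(\mathsf e(Fx+t\cE))-Bx|^2 .
\]
Here the encoder $\mathsf e$ is continuous with values in $\R^r$, and the decoder $\mathsf d$ is measurable. The supremum over $t$ would not change the risk of a linear map. It is needed for nonlinear maps: at a fixed nondegenerate noise level, one continuous scalar can carry a fine quantization of $Y$ outside an event of small probability.

\subsection{A Bayes Risk Approach}
The second moments of priors on $K$ form the compact convex set
\[
\cQ(K)=\operatorname{conv}\{xx^\top:x\in K\}=\Big\{\sum_i x_ix_i^\top:\ \sum_i\|x_i\|_K^2\le1\Big\}.
\]
For a prior with second moment $Q$, the Bayes risk of the optimal linear map, as in \cite{source}, is
\[
L(Q)=\min_A\ \tr\big((AF-B)Q(AF-B)^\top\big)+\tr(A\Gamma A^\top).
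\]
The objective is convex in $A$ and affine in $Q$, so the minimax theorem gives
\begin{equation}\label{eq:dual}
\Rl=\max_{Q\in\cQ(K)}L(Q).
\end{equation}
The definition also shows that $L(tQ)\ge tL(Q)$ for $0\le t\le1$.

\subsection{Notation and Preliminaries}
\begin{definition}[Type and Cotype]
For a normed space $\cX$, the type 2 constant $T(\cX)$ and the cotype 2 constant $C_2(\cX)$ are the least constants such that, for all finite families in $\cX$,
\[
C_2(\cX)^{-2}\sum_i\|x_i\|^2\le\E\Big\|\sum_i g_ix_i\Big\|^2\le T(\cX)^2\sum_i\|x_i\|^2 .
\]
We write $T(K)$ when $\cX=(\R^n,\|\cdot\|_K)$. The K-convexity constant $\kappa(\cX)$ is the supremum over $N$ of the norm of the projection $f\mapsto\sum_{i\le N}g_i\,\E[g_if(g)]$ on square-integrable $\cX$-valued functions of $g\in\R^N$.
\end{definition}

\begin{theorem}[K-Convexity \cite{pisier82,pisierbook}]\label{th:pisier}
Every finite-dimensional $M\subset\cX$ satisfies $T(M)\le\kappa(\cX)C_2(M^*)$. If $\dim\cX=n$, then $\kappa(\cX)\le C\log(1+n)$ with $C$ absolute. If $\cX$ has no subspace $2$-isomorphic to $\ell_1^k$, then $\kappa(\cX)$ is bounded by a function of $k$ alone.
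\end{theorem}

\begin{theorem}[Gaussian Comparison \cite{gordon,lt,pisier86}]\label{th:gauss}\
\begin{enumerate}
\item[(a)] (Slepian, Gordon.) Let $\xi_{s,t},\eta_{s,t}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\E\xi_{s,t}\xi_{s',t'}\ge\E\eta_{s,t}\eta_{s',t'}$, with equality when $s=s'$. For every continuous function $c(s,t)$,
\[
\E\big(\max_{s,t}(\xi+c)\big)_+\le\E\big(\max_{s,t}(\eta+c)\big)_+,\qquad
\E\min_s\max_t(\xi+c)\ge\E\min_s\max_t(\eta+c).
\]
\item[(b)] (Gordon.) If $G$ is a standard Gaussian matrix with $q$ columns and $D$ is a fixed matrix, then $\E\min_{|a|=1}|DGa|\ge\E|Dg|-\|D\|\sqrt q$.
\item[(c)] (Maurey, Pisier.) For a vector-valued Lipschitz map $f$ and a convex function $\Phi$, we have $\E\Phi(f(h)-\E f(h))\le\E\Phi(\tfrac\pi2f'(h)h')$.
\end{enumerate}
\end{theorem}

Both of our converse theorems reduce to one inequality. A \emph{test triple} $(M,u,v)$ in $\cX$ consists of a finite-dimensional subspace $M$, a linear map $u:\R^N\to M$ with $\sum_i\|ue_i\|^2\le1$, and a linear map $v:M\to\R^N$. Its \emph{width} is
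\[
w=\E\max\{\ip{g}{vx}:x\in M,\ \|x\|\le1\}.
\]

\begin{lemma}[Reduction]\label{lem:reduce}
Suppose that $\|vu\|_*\le c\,w$ for every test triple in $\cX$. Then $T(\cX)\le c\,\kappa(\cX)\le\Psi(c)$, where $\Psi$ is a universal finite nondecreasing function.
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_N\in M^*$ and $s=(\sum_i\|f_i\|^2)^{1/2}>0$. Choose unit vectors $z_i\in M$ with $f_i(z_i)=\|f_i\|$. Put $v=(f_i)_i$ and $ue_i=\|f_i\|z_i/s$. Then
\[
s=\tr(vu)\le\|vu\|_*\le c\,\E\Big\|\sum_ig_if_i\Big\|_{M^*}.
\]
Hence $C_2(M^*)\le c$ for every $M$, and Theorem~\ref{th:pisier} gives $T(\cX)\le c\,\kappa(\cX)$. If $M$ is $2$-isomorphic to $\ell_1^k$, then $M^*$ is $2$-isomorphic to $\ell_\infty^k$, so $\sqrt k\le2c(\E\max_{i\le k}g_i^2)^{1/2}$. The expectation is $O(\log 2k)$, so $k$ is bounded in terms of $c$. The last part of Theorem~\ref{th:pisier} now bounds $\kappa(\cX)$.
\end{proof}

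\section{Theoretical Results}\label{sec:theory}

\subsection{Inverse End-to-End Problem}
\paragraph{General Problem Formulation.}
We first compare linear and nonlinear reconstruction without a bottleneck.

\begin{theorem}[Characterization of Near-Optimal Linear Recovery]\label{th:inverse}
Let $K$ be a symmetric convex body. For all $F$, $B$ and $\Gamma\succeq0$,
\[
\Rl\le30\,T(K)^2\,\Ro .
\]
Conversely,
\[
T(K)\le4\kappa(K)\rho(K)\le\Psi(4\rho(K)).
\]
Thus $\rho$ is bounded on a family of bodies, of any dimensions, if and only if $T$ is bounded on it.
\end{theorem}

Some special cases show what the bounds mean.
\begin{itemize}
\item Unit balls of subspaces of $L_p$, $2\le p<\infty$, have $T^2\le p$. This includes discretized Sobolev balls of integer order. For them, no estimator improves on the baseline by more than a factor $30p$, whatever the operator and resolution.
\item The exponent $2$ cannot be lowered. The $\ell_1^n$ ball has $T^2\le n$. Take $B=I$ and $F$ with $n/2$ rows and a Kashin kernel \cite{pisierbook}. For small noise $\Ro=O(1/n)$, while $Q=I/n$ in \eqref{eq:dual} gives $\Rl\ge1/2$.
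\item In dimension $n$, the converse gives the explicit bound $\rho(K)\ge T(K)/(4C\log(1+n))$.
\end{itemize}
The upper bound follows the Gaussian prior argument of \cite{pinsker,jn2}. For the converse, we match the noise to the signal's standard deviations and weight the loss by their reciprocals.

\begin{proof}
\emph{Upper bound.} Write $T=T(K)\ge1$. Let $Q$ attain \eqref{eq:dual}, and draw the signal $X$ from $N(0,Q/(4T^2))$. The type inequality gives $\E\|X\|_K^2\le1/4$, so $\Pp(X\notin K)\le1/4$.

The Gaussian vector $BX-\E[BX\mid Y]$ is independent of $Y$. Its squared norm $Z$ satisfies
\[
\E Z=L(Q/(4T^2))\ge\Rl/(4T^2),\qquad \E Z^2\le3(\E Z)^2 .
\]
By Anderson's inequality, $|\varphi(Y)-BX|^2$ stochastically dominates $Z$ for every $\varphi$. Therefore the worst-case risk of $\varphi$ on $K$ is at least
\[
\E\big[|\varphi(Y)-BX|^2\,1_{X\in K}\big]\ge\int_0^\infty\big(\Pp(Z>t)-\tfrac14\big)_+dt
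\ge\E Z-\tfrac12(\E Z^2)^{1/2}.
\]
The last step is Cauchy--Schwarz on the top quarter of the distribution of $Z$. Since $4/(1-\sqrt3/2)<30$, the bound follows.

\emph{Converse.} Fix a test triple and extend $v$ linearly to $\R^n$. Let $P$ be the orthogonal projection onto $M^\perp$. Put $Q=uu^\top\in\cQ(K)$ and $S=(vQv^\top)^{1/2}+\varepsilon I$. The eigenvalues of $S$ are $\sigma_i+\varepsilon$, where $\sigma_i$ are the singular values of $vu$. For $\varepsilon,\delta>0$, consider the problem
\[
Y_1=vx+Sg,\qquad Y_2=Px+\delta g',\qquad B=S^{-1/2}v .
\]
Its noise covariance is positive definite. Since $PQ=0$, the observation $Y_2$ is pure noise under a prior with second moment $Q$. Diagonalizing $S$ gives
\begin{equation}\label{eq:linlow}
\Rl\ge L(Q)=\sum_i\frac{\sigma_i^2(\sigma_i+\varepsilon)}{\sigma_i^2+(\sigma_i+\varepsilon)^2}.
\end{equation}

Let $\hat x$ minimize $|S^{-1/2}(Y_1-vz)|^2+|Y_2-Pz|^2/\delta$ over $z\in K$. Then $(v\hat x,P\hat x)$ is a metric projection of $Y$ onto a compact convex set, so $B\hat x$ is a continuous function of $Y$. With $\Delta=\hat x-x\in2K$, the variational inequality for this projection reads
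\[
|B\Delta|^2+|P\Delta|^2/\delta\le\ip{g}{v\Delta}+\ip{g'}{P\Delta}.
\]
Consequently,
\[
\Ro\le\E\max_{\Delta\in2K}\big(\ip{g}{v\Delta}+\ip{g'}{P\Delta}-|P\Delta|^2/\delta\big).
\]
As $\delta\downarrow0$, the right side decreases to $\E\max_{\Delta\in2K\cap M}\ip{g}{v\Delta}=2w$. Hence the sum in \eqref{eq:linlow} is at most $2\rho(K)w$. Letting $\varepsilon\downarrow0$ gives $\|vu\|_*\le4\rho(K)w$, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\subsection{Rank-Constrained Problem}
\paragraph{General Problem Formulation.}
We now require both methods to pass through a low-dimensional latent space.

\begin{theorem}[Linear Versus Nonlinear Bottlenecks]\label{th:rank}
For all $K$, $F$, $B$, $\Gamma\succeq0$ and $r\ge1$,
\[
\Rl\big(32(r+1)\big)\le158\,T(K)^2\,\Ro(r).
\]
\end{theorem}

\begin{proof}
Write $T=T(K)$ and $k=16(r+1)$.

\emph{Step 1: a linear latent space.} With eigenvalues in decreasing order, the minimax theorem gives
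\[
\tau^2:=\max_{Q\in\cQ(K)}\sum_{i>k}\lambda_i(BQB^\top)
=\min_{0\preceq P\preceq I,\ \tr P\le k}\ \max_{x\in K}\ip{Bx}{(I-P)Bx}.
\]
Let $\Pi$ be the spectral projection of an optimal $P$ for the eigenvalues above $1/2$. It has rank at most $2k$, and $I-\Pi\preceq2(I-P)$. Replace any linear estimator $A$ by $\Pi A$. Pythagoras' theorem and Theorem~\ref{th:inverse} give
\[
\Rl(2k)\le\Rl+2\tau^2\le30T^2\Ro(r)+2\tau^2 .
\]
It remains to prove $\tau^2\le64T^2\Ro(r)$, and we may assume $\tau>0$.

\emph{Step 2: a large sphere in $K$.} Write an optimal $Q$ as $uu^\top$ with $u$ injective. Choose coordinates on the domain of $u$ so that $|Buz|^2=\sum_is_i^2z_i^2$ with $s_1\ge s_2\ge\cdots$. Since $s_{k+1}>0$, there is $\beta>0$ with $\sum_i\min(s_i^2/\beta^2,1)=k$, and necessarily $\beta>s_{k+1}$. The matrix $D=\diag(\min(s_i,\beta))$ satisfies
\[
|Dz|\le|Buz|,\qquad\|D\|\le\beta,\qquad\|D\|_{\mathrm F}^2=k\beta^2\ge\tau^2 .
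\]
The Gaussian Poincar\'e inequality gives $\E|Dg|\ge\beta\sqrt{k-1}$.

The symmetric convex body $\cC=\{z:uz\in2TK\}$ has Gaussian measure at least $3/4$. Thus $f=\dist(g,\cC)$ satisfies $\E f^2\ge4(\E f)^2$. Also $\operatorname{Var}f\le1$, so $\E f\le1/\sqrt3$.

Let $G$ be a standard Gaussian matrix with $r+1$ columns. For unit vectors $a,t$, apply the first inequality of Theorem~\ref{th:gauss}(a) to
\[
\xi_{a,t}=\ip{t}{Ga}+\gamma,\qquad\eta_{a,t}=\ip tg+\ip ha,\qquad c(a,t)=-\max_{z\in\cC}\ip tz .
\]
The covariance difference is $(1-\ip a{a'})(1-\ip t{t'})\ge0$. Removing $\gamma$ by Jensen's inequality, we obtain
\[
\E\max_{|a|=1}\dist(Ga,\cC)\le1/\sqrt3+\sqrt{r+1}.
\]
Let $p$ be the Euclidean projection onto $\cC$, which is odd and continuous. By Theorem~\ref{th:gauss}(b),
\[
\E\min_{|a|=1}|Dp(Ga)|\ge\beta\big(\sqrt{k-1}-2\sqrt{r+1}-1/\sqrt3\big)\ge\beta\sqrt{r+1}\ge\tau/4 .
\]
Fix $G$ for which this minimum is at least $\tau/4$. Then $x(a)=u\,p(Ga)/(2T)$ is an odd continuous map from the sphere $S^r$ into $K$, with $|Bx(a)|\ge\tau/(8T)$ everywhere.

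\emph{Step 3: a collision.} Let $\mathsf e$ be a continuous encoder into $\R^r$. By the Borsuk--Ulam theorem, $\mathsf e(Fx(a))=\mathsf e(-Fx(a))$ for some $a$. At noise level zero, every decoder therefore has error at least $|Bx(a)|$ on one of the signals $\pm x(a)$. Hence $\Ro(r)\ge\tau^2/(64T^2)$.
\end{proof}

\paragraph{Autoencoding and Forward Modeling, a Special Case.}
\begin{remark}[Kolmogorov Widths]
For $F=I$ and $\Gamma=0$, the number $\Rl(r)^{1/2}$ is the Kolmogorov $r$-width of $BK$. Theorem~\ref{th:rank} says that every surrogate with a continuous $r$-dimensional encoder has worst-case error at least the $32(r+1)$-width divided by $13\,T(K)$. This holds for networks of any depth and size.
\end{remark}

\subsection{Noiseless Recovery and Maurey's Extension Problem}
\paragraph{General Problem Formulation.}
Let $\Gamma=0$, and measure the error in an arbitrary norm. Put $E=\ker F$. The best nonlinear worst-case error lies between $\|B|_E\|$ and $2\|B|_E\|$. The error operators $B-AF$ of linear decoders are exactly the extensions of $B|_E$. Linear recovery is therefore near-optimal precisely when $B|_E$ extends with comparable norm.

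\begin{theorem}[Converse of Maurey's Extension Theorem]\label{th:maurey}
For a Banach space $\cX$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cX$ has type 2.
\item[(ii)] Every bounded operator from a subspace of $\cX$ into a Banach space $\cZ$ of cotype 2 extends to a bounded operator $\cX\to\cZ$.
\item[(iii)] The same holds whenever $\cZ$ is a closed subspace of $L_1$.
\end{enumerate}
\end{theorem}

The implication (i)$\Rightarrow$(ii) is Maurey's theorem, and (ii)$\Rightarrow$(iii) holds because $L_1$ has cotype 2. We prove (iii)$\Rightarrow$(i) with two lemmas. The first adapts the graph argument of Lindenstrauss and Tzafriri \cite{lt71}; compare the factorization theorem in \cite{cn}. The second produces an $L_1$-valued operator that sees all scales of a test triple at once. With one block, it is Gordon's form of the low $M^*$ estimate \cite{gordon88}. What we need is a constant independent of the number of blocks.

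\begin{lemma}[Hilbert Domination]\label{lem:graph}
Let $\cX$ be infinite-dimensional and satisfy (iii). There is $d_0<\infty$ with the following property. If $E\subset M\subset\cX$ are finite-dimensional and $\Lambda:E\to L_1$ has norm at most $1$, then some operator $S$ from $M$ to a Euclidean space satisfies
\[
\|S\|\le d_0,\qquad\|\Lambda x\|\le|Sx|\quad(x\in E).
\]
\end{lemma}

\begin{proof}
We use the following standard fact twice. For finite-dimensional $M$, there is a closed subspace $\cX_0$ of finite codimension with
\begin{equation}\label{eq:norming}
\|x\|\le2\|x+y\|\qquad(x\in M,\ y\in\cX_0).
\end{equation}
It suffices to intersect the kernels of finitely many unit functionals that norm $M$ within a factor $2$.

\emph{A uniform constant.} For a subspace $\cX_0$, let $\lambda(\cX_0)$ be the least $\lambda$ such that every contraction from a finite-dimensional subspace of $\cX_0$ into a finite-dimensional $\cZ\subset L_1$ extends to $\cX\to\cZ$ with norm at most $\lambda$.

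If $\cX_0$ has codimension $q$, then $\lambda(\cX)\le\lambda(\cX_0)+q(1+\lambda(\cX_0))$. Indeed, given a contraction on $E$, first extend its restriction to $E\cap\cX_0$. The discrepancy on $E$ has rank at most $q$. An Auerbach basis of its range and the Hahn--Banach theorem extend it with a loss of at most a factor $q$.

Suppose $\lambda(\cX)=\infty$, so that $\lambda(\cX_0)=\infty$ for all $\cX_0$ of finite codimension. Using \eqref{eq:norming} with nested subspaces, choose inductively finite-dimensional $E_j$ and operators $\Lambda_j:E_j\to\cZ_j\subset L_1$ such that:
\begin{itemize}
\item the partial sum projections on $\sum_jE_j$ have norm at most $2$;
\item $\|\Lambda_j\|\le2^{-j}$, and every extension of $\Lambda_j$ has norm at least $j$.
\end{itemize}
Then $\bigoplus_j\Lambda_j$ is bounded into the $\ell_1$-sum of the $\cZ_j$, which embeds isometrically in $L_1$. It has no bounded extension, contrary to (iii). Hence $\lambda:=\lambda(\cX)<\infty$.

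\emph{The graph argument.} Let $d$ be the least norm of an operator $S$ from $M$ to a Euclidean space with $\|\Lambda x\|\le|Sx|$ on $E$. Take an optimal $S$, assume $d>0$, and put $H=S/\sqrt d$.

By Dvoretzky's theorem inside the subspace from \eqref{eq:norming}, there is a linear map $J$ from the target of $H$ into $\cX_0$ with $|z|/2\le\|Jz\|\le|z|$. For $x\in M$ we then have $\|x\|+|z|\le8\|x+Jz\|$. Give
\[
\cZ=\{(\Lambda x,Hx):x\in E\}
\]
the norm $\|z_1\|+|z_2|$. It embeds isometrically in $L_1$, since Euclidean spaces do. Every element of $\cZ$ satisfies $\|z_1\|\le\sqrt d\,|z_2|$.

The map $x+JHx\mapsto(\Lambda x,Hx)$, $x\in E$, has norm at most $8$. Extend it to $V=(V_1,V_2):\cX\to\cZ$ with $\|V\|\le8\lambda$. For $x\in E$,
\[
\|\Lambda x\|\le\|V_1x\|+\|V_1JHx\|\le\sqrt d\,|V_2x|+8\lambda|Hx|
\le\big(2d|V_2x|^2+128\lambda^2|Hx|^2\big)^{1/2}.
\]
The last expression is a Hilbert seminorm on all of $M$, bounded by $16\lambda\sqrt d\,\|x\|$. Minimality of $d$ gives $d\le16\lambda\sqrt d$, so $d_0=256\lambda^2$ works.
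\end{proof}

\begin{lemma}[Simultaneous Random Kernels]\label{lem:blocks}
Let $\mathcal D\subset\R^{n_1}\times\dots\times\R^{n_k}$ be compact, with $\E\max_{y\in\mathcal D}\ip gy\le w$. Let $a_j=\E|h_j|$, where $h_j$ is standard Gaussian in $\R^{m_j}$ and $m_j\ge1$. There are matrices $A_j\in\R^{m_j\times n_j}$ such that
\[
\sum_ja_j|y_j|\le3w+\sum_j|A_jy_j|\qquad(y\in\mathcal D).
\]
\end{lemma}

\begin{proof}
Let the $A_j$ be independent standard Gaussian matrices. For $y\in\mathcal D$ and unit vectors $t_j\in\R^{m_j}$, define
\[
\xi_{y,t}=\sum_j\big(\ip{t_j}{A_jy_j}+\gamma_j|y_j|\big),\qquad
\eta_{y,t}=\sum_j|y_j|\ip{t_j}{h_j}+\ip gy .
\]
Their covariance difference is $\sum_j(1-\ip{t_j}{t_j'})(|y_j||y_j'|-\ip{y_j}{y_j'})$. It is nonnegative and vanishes for $y=y'$. Apply the second inequality of Theorem~\ref{th:gauss}(a) with $c=-\sum_ja_j|y_j|$. The minimum over $y$ is concave in $\gamma$, so Jensen's inequality removes $\gamma$ and gives
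\[
\E\max_y\sum_j\big(a_j|y_j|-|A_jy_j|\big)\le w+\E\max_y\sum_j(a_j-|h_j|)|y_j|.
\]
Apply Theorem~\ref{th:gauss}(c) to $f(h)=(-|h_j|)_j$, for which $f'(h)h'$ is standard Gaussian. It bounds the last expectation by $\frac\pi2\E\max_y\sum_j\gamma_j|y_j|$. Since $y\mapsto(|y_j|)_j$ is a contraction, the Sudakov--Fernique inequality \cite{lt} bounds this by $\frac\pi2w$. As $1+\pi/2<3$, some realization of the $A_j$ works.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:maurey}]
Assume (iii). Finite-dimensional spaces have type 2, so let $\cX$ be infinite-dimensional. Fix a test triple $(M,u,v)$ with width $w>0$. Padding with zeros, assume $N=2^{k+1}-1$ with $k\ge1$. We have
\begin{equation}\label{eq:u}
\|u\|\le1,\qquad\|Su\|_{\mathrm F}\le\|S\|\quad\text{for every Euclidean-valued $S$ on $M$}.
\end{equation}
Orthogonal changes of coordinates in the domain of $u$ and the target of $v$ preserve \eqref{eq:u} and $w$. We may therefore assume $vu=\diag(\sigma_1,\dots,\sigma_N)$ with $\sigma_1\ge\dots\ge\sigma_N\ge0$. Put $\sigma_i=0$ for $i>N$.

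For $1\le j\le k$, let $y_j$ denote the block of coordinates $2^j,\dots,2^{j+1}-1$ of $y\in\R^N$. Apply Lemma~\ref{lem:blocks} with $m_j=2^{j-1}$ to these blocks of the image of the unit ball of $M$ under $v$. Define
\[
E=\{x\in M:A_j(vx)_j=0\text{ for all }j\},\qquad\Lambda x=\frac1{3w}\big(a_j(vx)_j\big)_j .
\]
Then $\Lambda$ is a contraction from $E$ into an $\ell_1$-sum of Euclidean spaces, and so into $L_1$. Let $S$ be given by Lemma~\ref{lem:graph}, and let $P$ be the orthogonal projection onto $u^{-1}(E)$. By \eqref{eq:u},
\[
\E\|\Lambda uPg\|\le\E|SuPg|\le\|Su\|_{\mathrm F}\le d_0 .
\]

Since $vu$ is diagonal, $u^{-1}(E)$ splits along the blocks, and its part in block $j$ has dimension at least $2^j-m_j=m_j$. Hence $\E|(vuPg)_j|\ge a_j\sigma_{2^{j+1}}$, and
\[
\sum_{j=1}^ka_j^2\,\sigma_{2^{j+1}}\le3d_0w .
\]
Now $a_j^2\ge m_j/2=2^{j-2}$, and $\sigma_1\le\|v\|\le\sqrt{\pi/2}\,w$. Therefore
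\[
\|vu\|_*\le3\sigma_1+\sum_{j=1}^k2^{j+1}\sigma_{2^{j+1}}\le(4+24d_0)\,w .
\]
Lemma~\ref{lem:reduce} shows that $\cX$ has type 2.
\end{proof}

\paragraph{Quadratic Loss, a Special Case.}
Theorem~\ref{th:inverse} uses noise, and Theorem~\ref{th:maurey} uses non-Euclidean losses. At least one of the two is needed.

\begin{theorem}[Noiseless Quadratic Loss Does Not Detect Type 2]\label{th:example}
There are symmetric convex bodies $K_n\subset\R^n$ with $T(K_n)\to\infty$, and a constant $C$, such that $\Rl\le C\Ro$ on $K_n$ for all $n$, $F$ and $B$ when $\Gamma=0$.
\end{theorem}

\begin{proof}
Let $\cY$ be the $2$-convexified Tsirelson space. We use the following known facts \cite{cs,pisierbook}. The space $\cY$ is reflexive, has a $1$-unconditional basis, and contains no copy of $\ell_2$. It is $2$-convex and $q$-concave for $q>2$. Hence it has type 2 and an equivalent norm $\|\cdot\|_{\mathrm s}$ whose square has a Lipschitz derivative \cite[Section~1.f]{ltbook}. Finally, there is $C_0\ge1$ such that any $k$ disjointly supported vectors, all supported beyond coordinate $k$, satisfy
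\begin{equation}\label{eq:tsirelson}
C_0^{-1}\Big(\sum_j\|y_j\|^2\Big)^{1/2}\le\Big\|\sum_jy_j\Big\|\le\Big(\sum_j\|y_j\|^2\Big)^{1/2}.
\end{equation}

\emph{Step 1: Euclidean tails.} For each $d$ there is $k(d)$ with the following property. If $U\subset\cY^*$ has dimension at most $d$ and is supported beyond $k(d)$, then there is a contraction $V:\cY^*\to\R^d$ with $|Vx|\ge\|x\|/(2C_0)$ on $U$.

To see this, partition the support of $U$ according to the approximate ratios of an Auerbach basis of $U$ to the sum of its moduli. This gives disjoint unit vectors $z_j$ whose span is within $1/(4C_0)$ of every unit vector of $U$. Their number is bounded in terms of $d$, and we let $k(d)$ be this bound. Let $f_j\in\cY$ be a norming functional of $z_j$, supported in the support of $z_j$, and put $Vx=(f_j(x))_j$. By \eqref{eq:tsirelson} and duality, $\|V\|\le1$, and $|Vx|\ge\|x\|/C_0$ on the span of the $z_j$. The bound on $U$ follows. Composing with the orthogonal projection onto $V(U)$ makes the rank at most $d$.

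\emph{Step 2: almost orthogonality.} For $0<\delta\le1$ and $W\subset\cY$ of dimension at most $d$, there is a subspace $W'$ of codimension at most $q(d,\delta)$ such that
\begin{equation}\label{eq:smooth}
\|y+z\|_{\mathrm s}^2\le(1+\delta)\|y\|_{\mathrm s}^2+C_1\|z\|_{\mathrm s}^2\qquad(y\in W,\ z\in W'),
\end{equation}
with $C_1$ absolute. Indeed, let $W'$ be the common kernel of the derivatives of $\|\cdot\|_{\mathrm s}^2$ at a sufficiently fine net of the unit sphere of $W$. The linear term in Taylor's formula is then at most $\delta\|y\|_{\mathrm s}\|z\|_{\mathrm s}$.

\emph{Step 3: the bodies.} Put $n_1=1$ and $n_{l+1}=\max\{2n_l,\ q(4n_l,2^{-l})\}$. Choose a subsequence of the dual basis so sparse that, for every $l$, all terms after the first $n_l$ lie beyond $k(2n_{l+1})$. Let $\cX$ be its closed span, and let $K_n$ be the unit ball of the span of its first $n$ terms.

The space $\cX$ has cotype 2. It is not isomorphic to a Hilbert space, because its dual embeds in $\cY$. By Kwapie\'n's theorem \cite{kwapien}, it does not have type 2. Thus $T(K_n)\to\infty$.

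\emph{Step 4: the risk bound.} Fix $n,F,B$ and put $E=\ker F$. We have $\Ro\ge\|B|_E\|^2$. If $B|_E=0$, then $\Rl=0$, so we may normalize $\|B|_E\|=1$. Let $Q=uu^\top$ with $\sum_i\|ue_i\|^2\le1$. Then $L(Q)=\sum_is_i^2$, where $s_1\ge s_2\ge\cdots$ are the singular values of $Bu$ restricted to $u^{-1}(E)$, padded with zeros. Note that $s_1\le1$. On the span $H_i$ of the first $i$ right singular vectors, $\|uz\|\ge|Buz|\ge s_i|z|$.

For each $l$, let $U_l$ consist of the vectors in $u(H_{2n_{l+1}})$ whose first $n_l$ coordinates in $\cX$ vanish. Step 1 gives a contraction $V_l$ for $U_l$, of rank at most $2n_{l+1}$.

Treat even and odd $l$ separately. The ranges of the earlier adjoints $V_{l'}^*$ of the same parity span a space $W$ of dimension at most $4n_{l-1}$. Take $W'$ from Step 2 with $\delta=2^{-(l-1)}$, and let $\Pi_l$ be the orthogonal projection onto $(V_l^*)^{-1}(W')$. It has corank at most $n_l$. For $l\le2$, take $\Pi_l=I$. Iterating \eqref{eq:smooth} shows that, within each parity class,
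\[
\Big\|\sum_lV_l^*\Pi_lz_l\Big\|^2\le C_3\sum_l|z_l|^2,
\qquad\text{and hence}\qquad
\sum_l|\Pi_lV_lx|^2\le C_3\|x\|^2,
\]
with $C_3$ absolute. Summing over $x=ue_i$ and both parities gives $\sum_l\|\Pi_lV_lu\|_{\mathrm F}^2\le2C_3$.

Passing to $U_l$ and applying $\Pi_l$ each cost at most $n_l$ dimensions. By the min-max principle, the $i$th singular value of $\Pi_lV_lu$ is at least $s_{i+2n_l}/(2C_0)$ whenever $i+2n_l\le2n_{l+1}$. Therefore
\[
L(Q)\le2+\sum_l\ \sum_{2n_l<i\le2n_{l+1}}s_i^2\le2+8C_0^2C_3 ,
\]
and \eqref{eq:dual} completes the proof.
\end{proof}

\begin{remark}
By weak compactness, every Hilbert-valued bounded operator on a subspace of this $\cX$ extends to $\cX$, although $\cX$ does not have type 2. On the other hand, Theorem~\ref{th:inverse} gives $\rho(K_n)\to\infty$.
\end{remark}

Table~\ref{tab:results} collects the results.

\begin{table}[ht]
\centering\small
\caption{Type 2 and uniform near-optimality of the linear baseline.}\label{tab:results}
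\begin{tabular}{|l|l|l|}
\hline
\textbf{Family of problems}&\textbf{Role of type 2}&\textbf{Result}\\\hline
Gaussian noise, quadratic losses&necessary and sufficient&Theorem~\ref{th:inverse}\\
Continuous encoder of dimension $r$&sufficient, with rank $32(r+1)$&Theorem~\ref{th:rank}\\
No noise, cotype 2 losses&necessary and sufficient&Theorem~\ref{th:maurey}\\
No noise, quadratic losses&sufficient but not necessary&Theorem~\ref{th:example}\\\hline
\end{tabular}
\end{table}

\section{Discussion and Conclusions}\label{sec:discussion}
On signal classes with bounded type 2 constant, no architecture can improve on the worst-case risk of the linear baseline by more than a constant factor. On every other family of symmetric convex classes, there are noisy linear measurements for which a constrained least squares estimator gains an unbounded factor.

These statements concern least favorable priors and linear forward operators. A particular prior on a type 2 class, for instance one concentrated near a curve, may still favor nonlinear methods. The two bounds on $\rho(K)$ also do not match quantitatively. The dimension-free converse passes through Pisier's theorem, and we do not know whether $T(K)$ is bounded by a polynomial in $\rho(K)$.

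\end{document}
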